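\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\Ky}{{\mathcal{K}\!y}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbc}{\mathbb{C}}
\newcommand{\ELKy}{\mathbf{ELKy}}
\newcommand{\SKY}{\mathbb{SKY}}
\newcommand{\SKYI}{\mathbb{SKYI}}
\newcommand{\EPDL}{\mathbb{EPDL}}
\newcommand{\ax}[1]{\texttt{#1}}
\newcommand{\Loop}{\mathrm{Loop}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\fold}{\mathrm{fold}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\first}{\mathit{first}}
\newcommand{\last}{\mathit{last}}
\newcommand{\U}{\mathsf{U}}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}
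\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{A Logic of Knowing Why for Groups and Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two people may each know why a train is late without having any explanation in common. Xu, Wang and Studer axiomatized knowing why for individual agents and left its group and dynamic versions for future work. We index their operator by arbitrary programs of epistemic dynamic logic, which covers conditional, shared, distributed and common knowing why. For every set of self-evident tautologies, we give a sound and weakly complete system for all models and for factive models. A second system does the same for introspective models when that set is schematic or finite. With at least two agents, the logic of all models lacks the finite model property and is 2EXPTIME-hard. It is in 2EXPTIME whenever modus ponens consequence from the self-evident tautologies is. Using a non-factive companion operator, we also axiomatize public announcements and finite S5 action models over the class of all models.
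\end{abstract}

\section{Introduction}
Epistemic logic in the tradition of Hintikka \cite{Hin} deals with knowing that. A more recent line of work gives other knowledge expressions their own modalities \cite{Wang}. For knowing why, this was done by Xu, Wang and Studer \cite{XWS}. Their formula $\Ky_i\phi$ holds when agent $i$ knows that $\phi$, and one explanation $t$ explains $\phi$ in all the worlds that $i$ considers possible. It is thus roughly $\exists t\,\K_i(t{:}\phi)\wedge\K_i\phi$, where $t{:}\phi$ is borrowed from justification logic \cite{Fit}. Their main theorem gives two complete systems, one with and one without introspection.

Explanations are often wanted for more than one person. Consider the following statements.
\begin{itemize}
\item Ann and Bob know why the train is late, by the same explanation.
\item By pooling their information they would know why it is late.
\item One explanation of the delay is common knowledge between them.
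\item Ann knows which explanation Bob has.
\item Given that the line is open, Ann knows why the train is late.
\end{itemize}
The conclusion of \cite{XWS} asks for a treatment of group notions, of the conditional operator, and of announcements. Pischke \cite{Pis} axiomatized the conditional operator for individual agents, and explained why announcements resist the usual reduction. To our knowledge there is no earlier complete system for the group notions or for announcements.

All five statements have the form $\exists t\,\K_\pi(t{:}\phi)\wedge\K_\pi\phi$, where $\pi$ is a program of epistemic propositional dynamic logic (PDL) \cite{BEK}. We write this as $\Ky_\pi\phi$ and treat all programs at once. We show that the principles of \cite{XWS} need to be supplemented only by the following:
\begin{itemize}
\item an explanation that is uniform along $\rho;\pi$ is, after $\rho$, uniform along $\pi$;
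\item an explanation that is uniform along a program is uniform along any provably smaller program;
\item uniformity on the empty set is trivial.
\end{itemize}
This holds over all models for every choice of the self-evident tautologies. Over introspective models we assume that these are given by schemata or are finitely many, and we show that some such assumption is needed (Theorem~\ref{thm:main}, Proposition~\ref{prop:needed}).

The main difficulty is that an explanation introduced at one world may accidentally serve at a distant world, because one program's range is included in another's. These inclusions depend on the \emph{loops} of a program, for which the language has no operator. We approximate loops by formulas and prove that, for satisfiability, finitely many rounds of approximation are as good as the limit (Lemma~\ref{lem:approx}).

Section~\ref{sec:logic} presents the logic and the main theorem, which is proved in Section~\ref{sec:compl}. Section~\ref{sec:cx} deals with complexity, and Section~\ref{sec:dyn} with updates. Section~\ref{sec:comp} compares the results with earlier work, and Section~\ref{sec:conc} lists open questions.

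\section{A Logic of Knowing Why for Groups}\label{sec:logic}
Fix a countable non-empty set of agents and a countably infinite set $\mathbf P$ of letters. A \emph{group} is a finite non-empty set of agents. We write $i$ for $\{i\}$.

\begin{defn}[Language $\ELKy^*$]
With $p\in\mathbf P$ and $G$ a group, formulas and programs are given by
\[
\phi::=p\mid\neg\phi\mid(\phi\wedge\phi)\mid\K_\pi\phi\mid\Ky_\pi\phi,
\qquad
\pi::=G\mid{?\phi}\mid(\pi;\pi)\mid(\pi\cup\pi)\mid\pi^*.
\]
\end{defn}
We define $\phi\to\psi$ as $\neg(\phi\wedge\neg\psi)$ and $\hK_\pi$ as $\neg\K_\pi\neg$. The program $\mathsf u_G$ is the union of the members of $G$. The tests in a formula count among its subformulas. Letters and formulas $\K_\pi\phi$, $\Ky_\pi\phi$ are \emph{prime}. The language $\ELKy$ of \cite{XWS} is the fragment in which all programs are single agents.

\begin{defn}[Tautology ground]
A \emph{tautology ground} is a set $\Lambda$ of propositional tautologies, with prime formulas read as atoms. It is \emph{schematic} if it is the set of all substitution instances of some set of tautologies. We write $\Delta\vdash_\Lambda\phi$ if $\phi$ follows from $\Delta\cup\Lambda$ by modus ponens alone.
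\end{defn}

The models are those of \cite{XWS}, for the larger language.

\begin{defn}[Model]
A \emph{model} $\M=(W,E,\{R_i\},\E,V)$ has a non-empty set $W$ of worlds, equivalence relations $R_i$ on $W$, a valuation $V$, a set $E$ of explanations with an element $e$ and a binary operation $\cdot$, and a function $\E:E\times\ELKy^*\to2^W$ such that
\begin{enumerate}[(I)]
\item $\E(s,\phi\to\psi)\cap\E(t,\phi)\subseteq\E(s\cdot t,\psi)$;
\item $\E(e,\phi)=W$ for $\phi\in\Lambda$.
\end{enumerate}
\end{defn}

\begin{defn}[Semantics]
Put $R_G=\bigcap_{i\in G}R_i$ and $R_{?\phi}=\{(w,w)\mid\M,w\vDash\phi\}$. Interpret $;$, $\cup$ and $^*$ as composition, union and reflexive transitive closure. Let $R_\pi(w)=\{v\mid wR_\pi v\}$. The Boolean clauses are as usual, and
\begin{center}
\begin{tabular}{|lcl|}\hline
$\M,w\vDash\K_\pi\phi$&$\Longleftrightarrow$&$\M,v\vDash\phi$ for all $v\in R_\pi(w)$\\
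$\M,w\vDash\Ky_\pi\phi$&$\Longleftrightarrow$&$\M,w\vDash\K_\pi\phi$, and $R_\pi(w)\subseteq\E(t,\phi)$ for some $t\in E$\\\hline
\end{tabular}
\end{center}
\end{defn}

The statements of the introduction use the programs $i\cup j$, $\{i,j\}$, $(i\cup j)^*$, $i;j$ and $i;?\psi$. Also, $\K_i\Ky_{?\top}\phi$ says that $i$ knows that $\phi$ has some explanation. For an example, take the following model, where $p$ is true everywhere and its explanations are shown.
\[
(s)\ \overset{i}{\longleftrightarrow}\ (s,t)\ \overset{j}{\longleftrightarrow}\ (s,t)\ \overset{i}{\longleftrightarrow}\ (t)
\]
Here $\K_{(i\cup j)^*}\Ky_{i\cup j}p$ holds and $\Ky_{(i\cup j)^*}p$ fails. It is common knowledge that the agents share an explanation, but no explanation is common knowledge.

An \emph{$i$-literal} is a formula $\K_i\psi$ or $\Ky_i\psi$, or the negation of one. As in \cite{XWS}, a model is \emph{factive} if $\phi$ is true throughout every $\E(t,\phi)$. It is \emph{introspective} if, for each $i$-literal $\chi$ true at $w$, some $t$ has $R_i(w)\subseteq\E(t,\chi)$. The classes of all, factive, introspective, and factive introspective models are $\bbc$, $\bbc_F$, $\bbc_I$ and $\bbc_{FI}$.

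The base system $\EPDL$ has the rules of modus ponens and $\K_\pi$-necessitation. Its axioms are the tautologies, distribution for $\K_\pi$, the S5 axioms for each $\K_G$, the axiom $\K_H\phi\to\K_G\phi$ for $H\subseteq G$, and the PDL axioms
\begin{gather*}
\K_{?\psi}\phi\leftrightarrow(\psi\to\phi),\qquad
\K_{\sigma;\pi}\phi\leftrightarrow\K_\sigma\K_\pi\phi,\qquad
\K_{\sigma\cup\pi}\phi\leftrightarrow\K_\sigma\phi\wedge\K_\pi\phi,\\
\K_{\pi^*}\phi\leftrightarrow\phi\wedge\K_\pi\K_{\pi^*}\phi,\qquad
\phi\wedge\K_{\pi^*}(\phi\to\K_\pi\phi)\to\K_{\pi^*}\phi.
\end{gather*}
System $\SKY^*$ adds the following.
\begin{center}
\begin{tabular}{ll}
\ax{DISTY}&$\Ky_\pi(\phi\to\psi)\to(\Ky_\pi\phi\to\Ky_\pi\psi)$\\
\ax{PRES}&$\Ky_\pi\phi\to\K_\pi\phi$\\
\ax{NECKY}&$\Ky_\pi\phi$, for $\phi\in\Lambda$\\
\ax{EMPTY}&$\K_\pi\bot\to\Ky_\pi\phi$\\
\ax{SEQY}&$\Ky_{\rho;\pi}\phi\to\K_\rho\Ky_\pi\phi$\\
\ax{MONY}&$\Ky_\sigma\phi\to\Ky_\pi\phi$, if $\vdash_{\EPDL}\K_\sigma p\to\K_\pi p$ for some $p$ not in $\sigma,\pi$
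\end{tabular}
\end{center}
System $\SKYI^*$ further adds \ax{INTRO}: $\chi\to\Ky_i\chi$ for every $i$-literal $\chi$. We write $\Gamma\vdash\phi$ if $\bigwedge\Gamma_0\to\phi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$.

\begin{thm}\label{thm:main}\leavevmode
\begin{enumerate}[(1)]
\item For every $\Lambda$: $\ \vDash_{\bbc}\phi$ iff $\vDash_{\bbc_F}\phi$ iff $\vdash_{\SKY^*}\phi$.
\item If $\Lambda$ is schematic or finite: $\ \vDash_{\bbc_I}\phi$ iff $\vDash_{\bbc_{FI}}\phi$ iff $\vdash_{\SKYI^*}\phi$.
\item Let $\Gamma\cup\{\phi\}$ be star-free. For every $\Lambda$, the equivalences in (1) hold with premises $\Gamma$. If $\Lambda$ is schematic or star-free, so do those in (2).
\end{enumerate}
\end{thm}
With stars, strong completeness is impossible, since common knowledge is not compact. Part (3) covers the language of \cite{XWS} with all its tautology grounds and all four classes.

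\section{Soundness and Completeness}\label{sec:compl}
A \emph{Kripke model} is an S5 model in which every formula $\Ky_\pi\phi$ is treated as a further letter, with an arbitrary extension. Each model induces a Kripke model with the same true formulas.

\begin{prop}[Soundness]
$\SKY^*$ is sound for $\bbc$, and $\SKYI^*$ is sound for $\bbc_I$.
\end{prop}
\begin{proof}
$\EPDL$ is sound for Kripke models. \ax{DISTY} and \ax{NECKY} follow from (I) and (II), and \ax{PRES} and \ax{EMPTY} are immediate. For \ax{SEQY}, note that $R_\pi(v)\subseteq R_{\rho;\pi}(w)$ when $wR_\rho v$. For \ax{MONY}, interpret $p$ as $R_\sigma(w)$ in the induced Kripke model; this gives $R_\pi(w)\subseteq R_\sigma(w)$. \ax{INTRO} holds in $\bbc_I$ because $i$-literals are constant on $R_i$-classes.
\end{proof}

For completeness, we first replace explanations by constraints on Kripke models. We then replace the constraints by formulas.

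\subsection{From explanations to constraints}
Given $W$, $\{R_i\}$, $V$, and a set $B$ of pairs $(X,\phi)$ with $X\subseteq W$, we define a model $\M_B$. Its explanations are the terms built from $e$ and the members of $B$. Each term has a domain and a set of outputs:
\begin{itemize}
\item $e$ has domain $W$, and its outputs are the members of $\Lambda$;
\item $(X,\phi)$ has domain $X$ and the single output $\phi$;
\item the domain of $s\cdot t$ is the intersection of those of $s$ and $t$, and its outputs are the $\psi$ such that, for some $\phi$, $s$ outputs $\phi\to\psi$ and $t$ outputs $\phi$.
\end{itemize}
Let $\E(t,\phi)$ be the domain of $t$ if $t$ outputs $\phi$, and $\emptyset$ otherwise. Then (I) and (II) hold. Put $B(Z)=\{\phi\mid(X,\phi)\in B\text{ for some }X\supseteq Z\}$. Induction on terms and on derivations gives, for non-empty $Z\subseteq W$,
\begin{equation}\label{eq:gen}
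Z\subseteq\E(t,\phi)\text{ for some }t\quad\text{iff}\quad B(Z)\vdash_\Lambda\phi.
\end{equation}
In particular, $\M_B$ is factive if $\phi$ is true on $X$ in $\M_B$ for every $(X,\phi)\in B$.

\begin{defn}[Constraint]
A \emph{constraint} is a tuple $(\xi,\sigma,\pi,\zeta)$ of two formulas and two programs. A Kripke model \emph{respects} it if, for all worlds $w,v$,
\[
w\vDash\xi\text{ and }R_\pi(v)\subseteq R_\sigma(w)\quad\text{imply}\quad v\vDash\zeta.
\]
\end{defn}

Call a set $\Sigma$ of formulas \emph{suitable} if it is closed under subformulas, its set $J$ of agents is non-empty, and it contains $\K_i\top$ and $\K_i\bot$ for all $i\in J$. Put
\[
\Phi=\Sigma\cup\{\neg\phi\mid\phi\in\Sigma\},\qquad
\Pi=J\cup\{\pi\mid\Ky_\pi\phi\in\Sigma\text{ for some }\phi\}.
\]
Let $\cS_\Sigma$ consist of the constraints $(\Ky_\sigma\phi,\sigma,\pi,\Ky_\pi\phi)$ with $\sigma,\pi\in\Pi$ and $\phi\in\Phi$. Let $\Theta_\Sigma$ consist of the formulas
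\[
\Ky_\pi\phi\to\K_\pi\phi,\qquad\K_\pi\bot\to\Ky_\pi\phi,\qquad\bigwedge_{\psi\in\Delta}\Ky_\pi\psi\to\Ky_\pi\phi,
\]
where $\pi\in\Pi$, $\phi\in\Phi$, and $\Delta\subseteq\Phi$ is finite with $\Delta\vdash_\Lambda\phi$. These are theorems of $\SKY^*$. Let $\Theta^I_\Sigma$ also contain the instances of \ax{INTRO} with $\chi\in\Phi$. The Kripke model induced by any model respects $\cS_\Sigma$ and makes $\Theta_\Sigma$ true everywhere. The next lemma is a converse.

\begin{lem}[Realization]\label{lem:real}
Let $\Sigma$ be suitable. Let $\N$ be a Kripke model that respects $\cS_\Sigma$ and makes $\Theta_\Sigma$ true everywhere.
\begin{enumerate}[(a)]
\item Some factive model on the same worlds agrees with $\N$ on $\Sigma$.
\item If $\Theta^I_\Sigma$ is true everywhere, and $\Lambda$ is schematic or $\Lambda\subseteq\Sigma$, this model can also be chosen introspective.
\end{enumerate}
\end{lem}
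\begin{proof}
We may take $R_i$ to be the identity for $i\notin J$. Let
\[
B_0=\{(R_\sigma(w),\phi)\mid\sigma\in\Pi,\ \phi\in\Phi,\ \N,w\vDash\Ky_\sigma\phi\}.
\]
(a) We show by induction that $\M_{B_0}$ and $\N$ agree on $\Sigma$. Only the case $\Ky_\pi\phi$ needs an argument. By IH, the two agree on $R_\pi$ and on $\phi$.

If $\N,v\vDash\Ky_\pi\phi$, then $\K_\pi\phi$ holds at $v$ by $\Theta_\Sigma$, and $(R_\pi(v),\phi)$ is a uniform explanation. Conversely, let $\M_{B_0},v\vDash\Ky_\pi\phi$. If $R_\pi(v)$ is empty, then $\N,v\vDash\Ky_\pi\phi$ by $\Theta_\Sigma$. Otherwise \eqref{eq:gen} gives a finite $\Delta\subseteq B_0(R_\pi(v))$ with $\Delta\vdash_\Lambda\phi$. Since $\N$ respects $\cS_\Sigma$, we have $\N,v\vDash\Ky_\pi\psi$ for each $\psi\in\Delta$. Hence $\N,v\vDash\Ky_\pi\phi$ by $\Theta_\Sigma$.

For $(X,\phi)\in B_0$, the formula $\phi$ is true on $X$ in $\N$, and so in $\M_{B_0}$. Thus $\M_{B_0}$ is factive.

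(b) List the formulas $\K_i\psi$ and $\Ky_i\psi$ outside $\Sigma$, for all agents $i$, as $\chi_1,\chi_2,\dots$, so that none is a subformula of an earlier one. Let $i$ be the agent of $\chi_n$. Obtain $B_n$ from $B_{n-1}$ by adding all pairs $(R_i(w),\chi_n^w)$, where $\chi_n^w$ is whichever of $\chi_n,\neg\chi_n$ is true at $w$ in $\M_{B_{n-1}}$. Let $B=\bigcup_nB_n$.

\smallskip\noindent\textbf{Claim.} If $Z\ne\emptyset$ and $\chi_n$ is not a subformula of $\phi$, then $B_n(Z)\vdash_\Lambda\phi$ implies $B_{n-1}(Z)\vdash_\Lambda\phi$.

The two sets of premises differ only if $Z\subseteq R_i(w)$ for some $w$, and then only by $\chi_n^w$. Take $j=i$ if $i\in J$, and any $j\in J$ otherwise. In both cases $Z\subseteq R_j(w)$, so $\K_j\top,\neg\K_j\bot\in B_0(Z)$ by $\Theta_\Sigma^I$. In a derivation of $\phi$, replace the propositional atom $\chi_n$ by $\K_j\top$ if $\chi_n^w=\chi_n$, and by $\K_j\bot$ otherwise. This fixes $\phi$ and the members of $B_{n-1}(Z)$, and sends $\chi_n^w$ into $B_0(Z)$. It preserves modus ponens, and it maps $\Lambda$ into $\Lambda$ by our hypothesis. This proves the claim.

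\smallskip
Derivations are finite. So by the claim, \eqref{eq:gen} and induction on formulas, $\M_B$ and $\M_{B_{n-1}}$ agree on every formula that has no proper subformula among $\chi_n,\chi_{n+1},\dots$. Hence $\M_B$ agrees with $\M_{B_0}$ on $\Sigma$, and with $\M_{B_{n-1}}$ on $\chi_n$. It follows that $\phi$ is true on $X$ for every $(X,\phi)\in B$, so $\M_B$ is factive. Moreover, $(R_i(w),\chi)\in B$ for every $i$-literal $\chi$ true at $w$. This holds by $\Theta_\Sigma^I$ if $\chi\in\Phi$, and by construction otherwise.
\end{proof}

\subsection{Types and trees}
In this subsection and the next two, we work only with Kripke models. We fix a finite non-empty set $J$ containing all agents under discussion. Groups are subsets of $J$, and $C$ abbreviates $\K_{\mathsf u_J^*}$.

An \emph{automaton} is a finite nondeterministic automaton with one initial and one final state, whose transitions carry groups or tests. Its runs move between pairs of a state and a world, and its accepting runs define a relation on worlds. Programs translate into automata of linear size, and back by Kleene's theorem. We therefore use automata as programs. Since $R_G^*=R_G$, a transition $q\xrightarrow{G}q'$ can be replaced by
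$q\xrightarrow{?\top}q''\xrightarrow{G}q''\xrightarrow{?\top}q'$ with $q''$ new. \emph{We always make this replacement, so group transitions do not change the state.} Let $A_q$ be $A$ with initial state $q$.

A \emph{closure} is a finite set $\Cl$ of formulas, closed under subformulas, that contains all $\K_{A_q}\phi$ whenever it contains $\K_A\phi$. A \emph{type} is a set $\tau\subseteq\Cl$ that obeys the truth tables of $\neg$ and $\wedge$, and such that for each $\K_{A_q}\phi\in\tau$:
\begin{itemize}
\item if $q$ is final, then $\phi\in\tau$;
\item if $q\xrightarrow{?\psi}q'$ and $\psi\in\tau$, then $\K_{A_{q'}}\phi\in\tau$.
\end{itemize}
Write $\tau\sim_G\tau'$ if the two types agree on every $\K_{A_q}\phi$ for which $q\xrightarrow{H}q$ with some $H\subseteq G$.

A \emph{type graph} is a directed graph with types on its nodes and groups on its edges, such that $G$-edges join $\sim_G$-related types. A run in the graph follows $G$-edges forwards on $G$-transitions, and checks tests by membership in types. The graph is \emph{fulfilling} if, whenever $\K_A\phi\in\Cl$ is missing from the type of a node, an accepting run of $A$ leads from that node to one whose type omits $\phi$. Every Kripke model, with its actual types and the relations $R_G$, is a fulfilling type graph.

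The \emph{tree} $\T$ of a type graph at a node $u$ consists of the directed paths from $u$, with a bit attached to each edge. Thus every successor is copied twice. Let $h(x)$ be the last node of the path $x$. Put $xR_ix'$ if every edge on the simple undirected path between $x$ and $x'$ has a label containing $i$. Then $xR_Hx'$ iff all these labels include $H$. Letters in $\Cl$ are evaluated by the type of $h(x)$.

\begin{lem}[Truth Lemma]\label{lem:truth}
If the graph is fulfilling and $\phi\in\Cl$, then $\T,x\vDash\phi$ iff $\phi$ is in the type of $h(x)$.
\end{lem}
\begin{proof}
By induction on $\phi$. Suppose $\K_A\psi$ is in the type of $h(x)$. At every pair $(q,x')$ on a run of $A$ from $x$, the type of $h(x')$ contains $\K_{A_q}\psi$. For test steps this follows from IH and the definition of types. For group steps it follows from the definition of $\sim_G$. So $\psi$ holds at the end of each accepting run, by IH. If $\K_A\psi$ is not in the type, lift a fulfilling run to a downward path from $x$ and apply IH.
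\end{proof}

\begin{lem}\label{lem:base}
Every $\EPDL$-consistent formula holds somewhere in a Kripke model. Kripke satisfiability is decidable in exponential time, also when programs are given as automata.
\end{lem}
\begin{proof}
We use the completeness of PDL with converse \cite{Par,HKT}: the PDL axioms and rules, with $\psi\to[a]\langle a^-\rangle\psi$ and $\psi\to[a^-]\langle a\rangle\psi$ for atomic $a$, prove all valid formulas. Regard groups as unrelated atomic programs. Obtain $\phi^+$ from $\phi$ by replacing each $H$ with $(\bigcup_{G\supseteq H}(G\cup G^-))^*$. Erasing converses turns a refutation of $\phi^+$ into an $\EPDL$-refutation of $\phi$. Indeed, the converse axioms become S5 theorems, and $\EPDL$ proves that the box of $(\bigcup_{G\supseteq H}(G\cup G))^*$ is equivalent to $\K_H$.

So a consistent $\phi$ holds in a structure with equivalence relations $R_G$ such that $R_G\subseteq R_H$ for $H\subseteq G$. This structure is a fulfilling type graph, and Lemma~\ref{lem:truth} gives a Kripke model.

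For decidability, start with the graph of all types and all permitted edges. Repeatedly delete the nodes at which fulfilment fails. Satisfiable types are never deleted, and the surviving types are satisfiable by Lemma~\ref{lem:truth}.
\end{proof}

\subsection{Loops and links}
Fix a finite set $\cS$ of constraints. For each $c=(\xi_c,\sigma_c,\pi_c,\zeta_c)\in\cS$, take an automaton for $\sigma_c$, with initial state $s_c$ and final state $f_c$. Let $Q$ be the state set of the disjoint union of these automata. Unqualified runs are runs of this union. Define relations on $Q$:
\begin{align*}
D_G&=\{(q,q)\mid q\xrightarrow{H}q\text{ for some }H\subseteq G\},\\
\Test(w)&=\{(q,q')\mid q\xrightarrow{?\psi}q'\text{ for some $\psi$ true at }w\},\\
\Loop(w)&=\{(q,q')\mid\text{some run leads from $(q,w)$ to }(q',w)\}.
\end{align*}
Relations are composed from left to right. In a tree, we split group steps into crossings of single edges. A run can cross a $G$-edge in state $q$, in either direction, exactly when $(q,q)\in D_G$.

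A \emph{labelling} $L$ assigns a relation on $Q$ to each world. Labellings are ordered by pointwise inclusion. We call $L$
\begin{itemize}
\item \emph{sound} if $L\subseteq\Loop$;
\item \emph{closed} if each $L(w)$ is a preorder including $\Test(w)$, and $D_GL(v)D_G\subseteq L(w)$ whenever $wR_Gv$;
\item \emph{definable} if each condition $(q,q')\in L(w)$ is expressed by a formula, the same in all Kripke models.
\end{itemize}
The labelling $\Loop$ is sound and closed.

A \emph{walk} is a sequence $\alpha=w_0G_1w_1\cdots G_mw_m$ with $w_{l-1}R_{G_l}w_l$ for $1\le l\le m$. Put
\[
L[\alpha]=L(w_0)D_{G_1}L(w_1)\cdots D_{G_m}L(w_m).
\]
A \emph{$\pi_c$-walk} is a walk traced by an accepting run of a fixed automaton for $\pi_c$. We write $\alpha\beta$ for the concatenation of two walks at a shared endpoint.

\begin{defn}[Link]
A world $w$ is \emph{$(c,L)$-linked} to $v$ if there is a walk $\alpha$ from $w$ to $v$ such that $(s_c,f_c)\in L[\alpha\beta]$ for every $\pi_c$-walk $\beta$ from $v$.
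\end{defn}
Enlarging $L$ can only create more links.

\begin{lem}\label{lem:link}\leavevmode
\begin{enumerate}[(a)]
\item If $L$ is sound and $w$ is $(c,L)$-linked to $v$, then $R_{\pi_c}(v)\subseteq R_{\sigma_c}(w)$.
\item If $L$ is definable, some automaton $\rho_c(L)$ defines the link relation. If $L$ is defined by letters, $\rho_c(L)$ can be computed in exponential time.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Each factor of $L[\alpha\beta]$ is realized by a run. So $\sigma_c$ leads from $w$ to the endpoint of each $\beta$.

(b) We use the subset construction. The state after reading a walk $\alpha$ is the image $P\subseteq Q$ of $\{s_c\}$ under $L[\alpha]$. It is initialized by a test. After a $G$-step to $w'$, a test determines the new state $PD_GL(w')$. All these tests are Boolean combinations of the formulas defining $L$.

Let $A^P$ run the automaton for $\pi_c$ together with this subset automaton, started in $P$. Let it accept when the former accepts and the current subset omits $f_c$. Then $\rho_c(L)$ is the subset automaton with a transition labelled $?\K_{A^P}\bot$ from each $P$ to the final state.
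\end{proof}

\begin{lem}\label{lem:cover}
Let $L$ be a closed labelling of a Kripke model $\N$. Suppose that, for each $c\in\cS$, $\zeta_c$ holds at $v$ whenever $\xi_c$ holds at a world $(c,L)$-linked to $v$. Take a closure containing all $\xi_c$, all $\zeta_c$, and all tests of $\sigma_c$ and $\pi_c$. Then the tree $\T$ of $\N$ at any world respects $\cS$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:truth}, $h$ preserves the truth values of formulas in the closure.

We first show that if a run in $\T$ leads from $(q,x)$ to $(q',x')$, then $(q,q')\in L[h\gamma]$, where $\gamma$ is the simple path from $x$ to $x'$. Use induction on the run. The empty run is covered by reflexivity, and a test step is absorbed by the last factor of $L[h\gamma]$. A step away from $x$ extends $\gamma$, and reflexivity applies again. A step towards $x$ undoes the last edge of $\gamma=\gamma'Gx'$. In that case closedness gives
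\[
L[h\gamma]D_G=L[h\gamma']D_GL(hx')D_G\subseteq L[h\gamma'].
\]

Now let $x\vDash\xi_c$ and $R_{\pi_c}(x')\subseteq R_{\sigma_c}(x)$. Let $\gamma$ be the simple path from $x$ to $x'$, and let $\beta$ be any $\pi_c$-walk from $hx'$. Since successors have two copies, $\beta$ lifts to a downward path $\tilde\beta$ from $x'$ that shares no edge with $\gamma$. Then $\gamma\tilde\beta$ is simple. Its endpoint is in $R_{\pi_c}(x')$, hence in $R_{\sigma_c}(x)$. So $(s_c,f_c)\in L[(h\gamma)\beta]$. Thus $hx$ is linked to $hx'$, and $\zeta_c$ holds at $hx'$ and at $x'$.
\end{proof}

\subsection{Approximating loops}
Links for sound definable labellings yield provable formulas, but Lemma~\ref{lem:cover} needs a closed labelling. We now bridge this gap.

Let $L$ be a labelling by preorders. Define the \emph{fold} of a walk by
\[
\fold_L(w)=L(w),\qquad
\fold_L(wG\alpha)=\bigl(L(w)\cup D_G\,\fold_L(\alpha)\,D_G\bigr)^*.
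\]
Put
\[
L^0(w)=\Test(w)^*,\qquad
L^{k+1}(w)=\Bigl(\bigcup\{\fold_{L^k}(\alpha)\mid\alpha\text{ is a walk from }w\}\Bigr)^*.
\]
Thus one round collects loops along a whole walk, of any length.

\begin{lem}
The labellings $L^k$ are increasing, sound and definable.
\end{lem}
\begin{proof}
They increase because of walks of length zero. They are sound because $\Loop$ is closed. Clearly $L^0$ is definable. Suppose $L^k$ is definable, and consider an automaton whose states are the preorders on $Q$ and a final state. It moves from $X$ to $X'$ by testing $L^k=Z$ and then taking a $G$-step, provided $X=(Z\cup D_GX'D_G)^*$. It moves from $X$ to the final state by testing $L^k=X$. Started in $X$, it has an accepting run from $w$ iff some walk from $w$ has fold $X$. These finitely many conditions determine $L^{k+1}(w)$.
\end{proof}

Take fresh letters $\ell_{qq'}$ for $q,q'\in Q$, and let $\hat L$ be the labelling they define.

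\begin{lem}[Approximation]\label{lem:approx}
Suppose that for every $k$, the formula $\chi$ is satisfiable in a Kripke model with $L^k\subseteq\hat L$. Then $\chi$ is satisfiable in a Kripke model with $\Loop\subseteq\hat L$.
\end{lem}
\begin{proof}
Take a closure containing $\chi$, the letters $\ell_{qq'}$, and the tests of all $\sigma_c$. Let $S_k$ be the set of triples $(\tau,X,U)$, with $\tau$ a type and $X,U$ preorders on $Q$, that have a \emph{witness}. This is a Kripke model $\N$, a world $w$ of type $\tau$, and a number $j\ge k$ such that
\[
L^k(w)\subseteq X\subseteq U\subseteq L^j(w),\qquad L^{j+k}\subseteq\hat L\text{ throughout }\N.
\]
In the tree we are about to build, $X$ will bound the loops below a node, and $U$ will bound all its loops.

The sets $S_k$ are finite, and $S_{k+1}\subseteq S_k$. Each contains a triple with $\chi\in\tau$: use a model with $L^{2k}\subseteq\hat L$, and put $j=k$ and $X=U=L^k(w)$. Fix $k$ with $S_k=S_{k+1}$. Make $S_k$ a type graph by drawing a $G$-edge from $(\tau,X,U)$ to $(\tau',X',U')$ when
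\begin{equation}\label{eq:edge}
\tau\sim_G\tau',\qquad D_GX'D_G\subseteq X,\qquad D_GUD_G\subseteq U'.
\end{equation}

\noindent\textbf{Claim 1.} The graph is fulfilling.

Take a node $(\tau,X,U)$ and a witness $\N,w,j$ for its membership in $S_{k+1}$. It suffices to copy every walk $\alpha=w_0G_1\cdots G_mw_m$ from $w$ by a directed path from this node with the same types and groups. Let $\tau_l$ be the type of $w_l$. Put $X_0=X$ and $U_0=U$, and for $1\le l\le m$ put
\[
X_l=\fold_{L^k}(w_lG_{l+1}\cdots G_mw_m),\qquad
U_l=\fold_{L^j}(w_lG_l\cdots G_1w_0).
\]
The second walk is a reversed initial segment of $\alpha$. Since $j\ge k+1$, we have for $l\geq 1$
\[
L^k(w_l)\subseteq X_l\subseteq L^{k+1}(w_l)\subseteq L^j(w_l)\subseteq U_l\subseteq L^{j+1}(w_l).
\]
Also $L^{(j+1)+k}\subseteq\hat L$. So $\N,w_l,j+1$ witness that $(\tau_l,X_l,U_l)\in S_k$.

The inclusions in \eqref{eq:edge} hold between consecutive triples by the definition of folds. For the first edge we also use $\fold_{L^k}(\alpha)\subseteq L^{k+1}(w)\subseteq X$ and $U\subseteq L^j(w)$. This proves Claim~1.

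\smallskip
Let $\T$ be the tree of the graph at a triple whose type contains $\chi$. By Lemma~\ref{lem:truth}, $\chi$ holds at the root. Write $X(x)$ and $U(x)$ for the components of $h(x)$. A witness for $h(x)$ has the same type as $x$, so
\[
\Test(x)\subseteq X(x)\subseteq U(x)\subseteq\hat L(x).
\]
It remains to prove the following.

\smallskip\noindent\textbf{Claim 2.} $\Loop(x)\subseteq U(x)$ for every node $x$ of $\T$.

First consider a run from $(q,x)$ to $(q',x)$ that stays in the subtree of $x$. We show $(q,q')\in X(x)$ by induction on its length. Cut the run at its visits to $x$. Each piece is a test step, or an excursion into the subtree of a child $x'$. By IH and \eqref{eq:edge}, such an excursion contributes a pair in $D_GX(x')D_G\subseteq X(x)$. We conclude since $X(x)$ is a preorder.

Now use induction on the depth of $x$. An arbitrary run from $x$ to $x$ consists of pieces as above and of excursions through the parent $x^-$. Each of the latter contributes a pair in
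\[
D_G\Loop(x^-)D_G\subseteq D_GU(x^-)D_G\subseteq U(x).
\]
Since $U(x)$ is a preorder including $X(x)$, the claim follows.
\end{proof}

For a formula $\theta$ and a definable labelling $L$, put
\[
\theta[L]=\theta\wedge C\bigwedge_{c\in\cS}(\xi_c\to\K_{\rho_c(L)}\zeta_c).
\]

\begin{prop}\label{prop:key}
Suppose the letters $\ell_{qq'}$ occur neither in $\theta$ nor in $\cS$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\theta$ is satisfiable in a Kripke model that respects $\cS$.
\item For every $k$, $\theta[L^k]$ is satisfiable in a Kripke model.
\item $\theta[\hat L]$ is satisfiable in a Kripke model in which $\hat L$ is closed.
\end{enumerate}
In (i), the model can be taken to be a tree with $\theta$ true at its root.
\end{prop}
\begin{proof}
(i)$\Rightarrow$(ii) follows from Lemma~\ref{lem:link}(a), since $L^k$ is sound.

(ii)$\Rightarrow$(iii). In a model of $\theta[L^k]$, interpret the fresh letters so that $\hat L=L^k$. By Lemma~\ref{lem:approx}, $\theta[\hat L]$ then has a model with $\Loop\subseteq\hat L$. Reinterpret the fresh letters so that $\hat L=\Loop$. This leaves $\Loop$ unchanged and creates no new links. So $\theta[\hat L]$ remains true, and $\hat L$ is now closed.

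(iii)$\Rightarrow$(i). Restrict the model to the worlds reachable by $\mathsf u_J^*$ from a world satisfying $\theta[\hat L]$. Apply Lemmas~\ref{lem:cover} and~\ref{lem:truth}, with $\theta$ in the closure.
\end{proof}

\subsection{Completeness}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Let $\theta_0$ be $\SKY^*$-consistent. Choose a finite suitable $\Sigma$ containing it. Put $\cS=\cS_\Sigma$ and $\theta=\theta_0\wedge C\bigwedge\Theta_\Sigma$. By necessitation, $\theta$ is consistent.

Fix $k$ and $c=(\Ky_\sigma\phi,\sigma,\pi,\Ky_\pi\phi)\in\cS$. Let $\rho$ be a program equivalent to $\rho_c(L^k)$. By Lemma~\ref{lem:link}(a), $R_{\rho;\pi}\subseteq R_\sigma$ in every Kripke model. By Lemma~\ref{lem:base}, $\EPDL$ therefore proves $\K_\sigma p\to\K_{\rho;\pi}p$ for a fresh $p$. Now \ax{MONY} and \ax{SEQY} give
\[
\vdash_{\SKY^*}\Ky_\sigma\phi\to\K_\rho\Ky_\pi\phi.
\]
Hence $\theta[L^k]$, written with these programs, is consistent. By Lemma~\ref{lem:base} it has a Kripke model.

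As $k$ was arbitrary, Proposition~\ref{prop:key} gives a tree that respects $\cS_\Sigma$ and satisfies $\theta$ at the root. Every node is reachable from the root by $\mathsf u_J^*$, so $\Theta_\Sigma$ is true everywhere. By Lemma~\ref{lem:real}(a), $\theta_0$ has a factive model. With soundness, this proves (1).

(2) Argue in the same way with $\Theta_\Sigma^I$ and Lemma~\ref{lem:real}(b). If $\Lambda$ is finite, choose $\Sigma\supseteq\Lambda$.

(3) Let $\Gamma$ be a consistent set of star-free formulas. Let $\gamma$ be a finite conjunction of members of $\Gamma$. In the introspective case, let $\delta$ be a finite conjunction of star-free instances of \ax{INTRO}; otherwise let $\delta=\top$. Take $J$ to contain their agents. Then $\gamma\wedge C\delta$ is $\SKY^*$-consistent, and so has a model by (1). Restricting to the reachable worlds, we get a model in which $\gamma$ is satisfied and $\delta$ is true everywhere.

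Use a two-sorted first-order language with a predicate for each $\E(\cdot,\phi)$. In it, we can express the conditions on models and the truth of star-free formulas. By compactness, $\Gamma$ is satisfied in a model. In the introspective case, this model can be chosen to make all star-free instances of \ax{INTRO} true everywhere. Apply Lemma~\ref{lem:real} to its induced Kripke model, with $\Sigma$ the set of all star-free formulas.
\end{proof}

The hypothesis on $\Lambda$ in part (2) cannot just be omitted.

\begin{prop}\label{prop:needed}
With at least two agents, there is a $\Lambda$ for which $\SKYI^*$ is not weakly complete for $\bbc_I$.
\end{prop}
\begin{proof}
Let $\lambda_n=\neg\K_i(\K_{i\cup j})^nr$ and $\Lambda=\{\lambda_n\to(p\to p)\mid n\in\mathbb N\}$. Consider
\[
\phi=\neg\K_{(i\cup j)^*}r\to\Ky_i(p\to p).
\]
Where the antecedent holds, so does some $\lambda_n$. So $\phi$ is valid on $\bbc_I$ by \ax{INTRO}, \ax{NECKY} and \ax{DISTY}. A derivation of $\phi$ would use only the part $\Lambda_m$ of $\Lambda$ with $n\le m$, for some $m$.

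Take a long alternating chain of $i$- and $j$-edges with a world $w$ at which $\K_{(i\cup j)^*}r$ and $\lambda_0,\dots,\lambda_m$ are all false. Define $\E(t,\psi)$ independently of $t$. It is $W\setminus R_i(w)$ for $\lambda_0,\dots,\lambda_m$ and for $p\to p$. It is $W$ for all other literals of all agents and for the members of $\Lambda_m$. Otherwise it is empty. No literal is an implication, so (I) holds. This is an introspective model for $\Lambda_m$ that falsifies $\phi$ at $w$, contradicting soundness.
\end{proof}

\section{Decidability and Complexity}\label{sec:cx}
By \eqref{eq:gen} with $B=\emptyset$, the formula $\Ky_i\phi$ is valid on $\bbc$ iff $\emptyset\vdash_\Lambda\phi$. So decidability requires an assumption on $\Lambda$. We measure this by the problem of deciding $\Delta\vdash_\Lambda\phi$ for finite $\Delta$.

\begin{thm}\label{thm:cx}\leavevmode
\begin{enumerate}[(1)]
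\item If $\vdash_\Lambda$ is decidable, so is satisfiability over $\bbc$. If $\vdash_\Lambda$ is in 2EXPTIME, so is satisfiability over $\bbc$. The same holds over $\bbc_I$ when $\Lambda$ is also schematic or finite.
\item With at least two agents and for every $\Lambda$, satisfiability over $\bbc$ is 2EXPTIME-hard, and some satisfiable formula has no model with finitely many worlds.
\end{enumerate}
\end{thm}
The upper bound applies when $\Lambda$ is finite or contains all tautologies. It also applies to the example in \cite{XWS}, the instances of $\phi\wedge\psi\to\phi$ and $\phi\wedge\psi\to\psi$. There every consequence of $\Delta$ lies in $\Lambda$ or is a subformula of a member of $\Delta$.

\begin{proof}
(1) Given $\theta_0$, form $\Sigma$ and $\theta$ as in the completeness proof. This takes exponentially many tests of $\vdash_\Lambda$, each of polynomial size. By soundness and Lemma~\ref{lem:real}, $\theta_0$ is satisfiable iff condition (i) of Proposition~\ref{prop:key} holds for $\theta$ and $\cS_\Sigma$. We test condition (iii).

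On the reachable worlds, closedness of $\hat L$ is expressed by prefixing $C$ to the conjunction of
\[
\ell_{qq},\qquad\ell_{qq'}\wedge\ell_{q'q''}\to\ell_{qq''},\qquad\psi\to\ell_{qq'},\qquad\hK_G\ell_{qq'}\to\ell_{qq'}.
\]
The third kind is included when $q\xrightarrow{?\psi}q'$, and the fourth when $(q,q),(q',q')\in D_G$. Both $\cS_\Sigma$ and $Q$ have polynomial size. So (iii) is the satisfiability of one formula of exponential size, written with automata. Now apply Lemma~\ref{lem:base}.

(2) Let $\eta={?m};i;{?\neg m};j;{?m}$ and $\nu=\eta;{?c}$, where $m$ and $c$ are letters. Every directed graph can be represented with its vertices as the $m$-worlds and $R_\eta$ as its edge relation. To do so, add a world for each edge, and put it in the $i$-class of its source and the $j$-class of its target. We call the vertices satisfying $c$ \emph{cells}.

Given programs $\sigma_0,\dots,\sigma_n$ and new letters $p,r_0,\dots,r_n$, put
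\begin{gather*}
\pi=\bigcup_l(\eta;{?r_l}),\qquad\sigma=\bigcup_l(\sigma_l;\eta;{?r_l}),\\
\mathrm{sep}(\sigma_0,\dots,\sigma_n)=\K_{\nu^*}(\Ky_\sigma p\wedge\neg\Ky_\pi p).
\end{gather*}

\noindent\textbf{Claim 1.} Where $\mathrm{sep}$ holds, no pair of $\nu^*$-reachable worlds lies in all the $R_{\sigma_l}$.

Such a pair $(w,v)$ would have $R_\pi(v)\subseteq R_\sigma(w)$, which makes $\Ky_\pi p$ true at $v$.

\smallskip\noindent\textbf{Claim 2.} Let the $\sigma_l$ be built from $\nu$ and from tests that use only $\K$-modalities over such programs and do not mention $p$ or any $r_l$. Suppose that in a directed tree of cells, no pair of cells lies in all the $R_{\sigma_l}$. Then the tree extends to a model in which $\mathrm{sep}$ holds at the root.

Give each cell $n+1$ new leaves that are not cells, and make $r_l$ true exactly at the $l$-th leaves. Make $p$ true everywhere, and take $\M_B$ with $B=\{(R_\sigma(w),p)\mid w\text{ a cell}\}$. The $l$-th leaf of $v$ is in $R_\sigma(w)$ iff $wR_{\sigma_l}v$. So $B(R_\pi(v))=\emptyset$ for each cell $v$. Since $p$ is not a tautology, \eqref{eq:gen} proves the claim.

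\smallskip
The formula $\K_{\nu^*}\hK_\nu\top\wedge\mathrm{sep}({?\top},\ \nu;\nu^*)$ is satisfiable on an infinite chain by Claim~2. A finite model would contain a reachable $\nu$-cycle, contradicting Claim~1.

For hardness, recall that alternating exponential space equals 2EXPTIME \cite{CKS}. Take an alternating machine that always halts and whose configurations are words of length $2^n$, with $n$ polynomial in the input length. We may assume the following. The two end positions are always blank. Every configuration has a $0$-successor and a $1$-successor, and halting configurations repeat themselves. Each inner symbol of the $b$-successor is a function $f_b$ of the three symbols around that position. The input is then accepted iff the existential player can avoid the rejecting state forever.

Each cell carries a symbol, an address given by letters $a_1,\dots,a_n$, and a letter $d$ recording the move that produced its configuration. Let $\first$ and $\last$ describe the extreme addresses, and put $\iota=\nu;{?\neg\first}$. A formula $\theta_0$ of polynomial size says that $\first$ holds, that all $\iota$-paths spell the initial configuration, and that at all $\nu^*$-reachable worlds:
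\begin{itemize}
\item there is exactly one symbol, it is not rejecting, and it is blank at $\first$ and $\last$;
\item there is a $\nu$-successor, and all $\nu$-successors have the next address modulo $2^n$;
\item all $\iota$-successors have the current value of $d$;
\item if the symbol carries a universal state, then $\K_{\iota^*;?\last}(\hK_\nu d\wedge\hK_\nu\neg d)$.
\end{itemize}
For symbols $x,y,z$, let $\mathit{bad}_{xyz}=(\neg d\wedge\neg f_0(x,y,z))\vee(d\wedge\neg f_1(x,y,z))$. Put
\begin{align*}
\sigma_0&=\bigcup_{x,y,z}\bigl({?x};\iota;{?y};\iota;{?z};\iota^*;\nu;{?\first};\iota^*;{?\hK_\iota\mathit{bad}_{xyz}}\bigr),\\
\sigma_l&=({?a_l};\nu^*;{?a_l})\cup({?\neg a_l};\nu^*;{?\neg a_l})\qquad(1\le l\le n).
\end{align*}
We show that $\theta_0\wedge\mathrm{sep}(\sigma_0,\dots,\sigma_n)$ is satisfiable iff the input is accepted.

Suppose it is satisfied. If a $\nu$-path had an incorrect inner symbol at address $k+1$ of a non-initial configuration, then the worlds at address $k$ in the previous and the present configuration would form a pair in all the $R_{\sigma_l}$. By Claim~1, every $\nu$-path from the initial world therefore spells a correct computation. It never rejects, it can always be continued, and both moves are available after universal configurations. So the input is accepted.

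Conversely, write out a winning strategy as a tree of cells. It satisfies $\theta_0$. Paths in a tree are unique, so a pair in all the $R_{\sigma_l}$ would have equal addresses in consecutive configurations and would exhibit an incorrect symbol. Hence there is no such pair, and Claim~2 applies.
\end{proof}

\section{Announcements and Other Updates}\label{sec:dyn}
An update can make a false formula true while leaving its explanations in place. So we need to speak about uniform explanations separately from truth. Add an operator $\Y_\pi$ with
\[
\M,w\vDash\Y_\pi\phi\quad\Longleftrightarrow\quad R_\pi(w)\subseteq\E(t,\phi)\text{ for some }t\in E.
\]
Also add formulas $[\U,a]\phi$, where $a$ is an event of a finite S5 action model $\U$ \cite{BMS}. Such a model has equivalence relations $\approx_i$ on its events and previously formed formulas $\pre(a)$ as preconditions. Now $\Lambda$ and $\E$ range over the extended language.

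The model $\M\otimes\U$ consists of the pairs $(w,a)$ with $\M,w\vDash\pre(a)$. Its relations are defined componentwise. It keeps $E$, and reads $V$ and $\E$ from the first component. We put $\M,w\vDash[\U,a]\phi$ iff $\M,w\vDash\pre(a)$ implies $\M\otimes\U,(w,a)\vDash\phi$. With one event, this is the public announcement of \cite{Pis}.

We use the program transformers of \cite{BEK}. Let $T_{ab}(G)$ be $G;{?\pre(b)}$ if $a\approx_ib$ for all $i\in G$, and $?\bot$ otherwise. Let $T_{ab}(?\psi)$ be $?[\U,a]\psi$ if $a=b$, and $?\bot$ otherwise. Treat $\cup$, $;$ and $^*$ by the sum, product and Kleene star of matrices of programs. By induction on $\pi$, whenever $w\vDash\pre(a)$,
\begin{equation}\label{eq:T}
wR_{T_{ab}(\pi)}v\quad\text{iff}\quad v\vDash\pre(b)\text{ and }(w,a)R_\pi(v,b).
\end{equation}

System $\mathbb{DSKY}^*$ consists of $\EPDL$, the schemata \ax{DISTY}, \ax{NECKY}, \ax{EMPTY}, \ax{SEQY} and \ax{MONY} with $\Y$ in place of $\Ky$, and
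\begin{align*}
\Ky_\pi\phi&\leftrightarrow\Y_\pi\phi\wedge\K_\pi\phi,\\
[\U,a]p&\leftrightarrow(\pre(a)\to p),\\
[\U,a]\neg\phi&\leftrightarrow(\pre(a)\to\neg[\U,a]\phi),\\
[\U,a](\phi\wedge\psi)&\leftrightarrow[\U,a]\phi\wedge[\U,a]\psi,\\
[\U,a]\K_\pi\phi&\leftrightarrow\bigl(\pre(a)\to\textstyle\bigwedge_b\K_{T_{ab}(\pi)}[\U,b]\phi\bigr),\\
[\U,a]\Y_\pi\phi&\leftrightarrow\bigl(\pre(a)\to\Y_{\bigcup_bT_{ab}(\pi)}\phi\bigr).
\end{align*}
It also allows replacement of provable equivalents at every position that is not inside the formula argument of a $\Y$ or $\Ky$.

\begin{thm}\label{thm:dyn}
For every $\Lambda$, $\mathbb{DSKY}^*$ is sound and weakly complete for $\bbc$.
\end{thm}
\begin{proof}
The last two axioms are valid by \eqref{eq:T}. For the last one, note that explanations depend only on first components. Replacement is sound because $\bbc$ is closed under non-empty updates. The rest is as before.

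Call a formula \emph{reduced} if $\Ky$ and updates occur in it only inside formula arguments of $\Y$. If $\phi$ and the preconditions of $\U$ are reduced, then $[\U,a]\phi$ is provably equivalent to a reduced formula. This follows by induction on $\phi$, since the tests in $T_{ab}(\pi)$ are $\bot$, preconditions, or updates of tests of $\pi$. Working from the inside out, every formula is provably equivalent to a reduced one.

Let $\theta_0$ be reduced and consistent. Let $\Sigma$ be its set of subformulas, where we do not enter the formula arguments of $\Y$. Let $\Phi$ and $\Pi$ be the sets of arguments and programs of the $\Y$-formulas in $\Sigma$. Define $\cS_\Sigma$ and $\Theta_\Sigma$ with $\Y$ in place of $\Ky$, omitting the instances of \ax{PRES}. Regard $\Y$-formulas as letters.

The proof of Theorem~\ref{thm:main}(1) gives a Kripke model of $\theta_0$ that respects $\cS_\Sigma$ and makes $\Theta_\Sigma$ true everywhere, since that step never used \ax{PRES}. The proof of Lemma~\ref{lem:real}(a) then gives a model that agrees with it on $\Sigma$. That proof used \ax{PRES}, and IH for the argument $\phi$, only for factivity and for the conjunct $\K_\pi\phi$. Neither is needed here.
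\end{proof}

\section{Comparison with earlier work}\label{sec:comp}
The models, the tautology ground, and the individual versions of \ax{DISTY}, \ax{PRES}, \ax{NECKY} and \ax{INTRO} are due to Xu, Wang and Studer \cite{XWS}. Their remaining axiom for knowing why, and the axioms specific to Pischke's conditional operator \cite{Pis}, are instances of our general principles. By \ax{MONY} and \ax{SEQY}, we can prove $\Ky_\sigma\phi\to\K_\rho\Ky_\pi\phi$ whenever $\rho;\pi$ is provably included in $\sigma$. The table gives two examples.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Principle&$\sigma$&$\rho$&$\pi$\\\hline
$\Ky_i\phi\to\K_i\Ky_i\phi$ \cite{XWS}&$i$&$i$&$i$\\\hline
$\Ky_{i;?\psi}\phi\wedge\K_i(\chi\to\psi)\to\Ky_{i;?\chi}\phi$ \cite{Pis}&$i;?\psi$&$?\K_i(\chi\to\psi)$&$i;?\chi$\\\hline
\end{tabular}
\end{center}
Similarly, \ax{EMPTY} generalizes Pischke's axiom for impossible conditions. Both papers use canonical models whose worlds carry witness functions. Our proof instead separates explanations from the frame, and this is what allows it to handle iteration.

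Wei \cite{Wei} extends \cite{XWS} in another direction, to graded and comparative understanding of individual agents, and proves decidability for bounded levels. Justification logic with common knowledge \cite{BKS} names its evidence explicitly, whereas $\Ky_\pi$ quantifies over it. In this respect $\Ky_\pi$ is a bundle of a quantifier and a modality in the sense of \cite{PRW}.

Several of our tools are borrowed. The models $\M_B$ follow the generated evidence functions of justification logic \cite{Mkr}. Type elimination is due to Pratt \cite{Pratt}, and unravelling for distributed knowledge appears in \cite{FHV}. Summarizing the loops of an automaton on a tree is a standard device, used for instance in \cite{GLL}. The sequence $L^k$ is modelled on Newton iteration and the associated dimension of derivation trees \cite{EKL}. Our lower bound adapts the comparison of addresses by intersection in \cite{LL}. We have not found Lemma~\ref{lem:approx}, or its use in a completeness proof, in earlier work.

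\section{Conclusions and Future work}\label{sec:conc}
We have extended the completeness theorem of \cite{XWS} from single agents to all regular programs over groups, with a necessary restriction on $\Lambda$ in the introspective case. With two or more agents and $\vdash_\Lambda$ in 2EXPTIME, the logic of all models is 2EXPTIME-complete. With the auxiliary operator $\Y$, the axiomatization extends to announcements and action models.

Some questions remain. The formulas $\K_{\mathsf u_G^*}\Ky_{\mathsf u_G}\phi$ and $\Ky_{\mathsf u_G^*}\phi$ give two readings of the first notion of common knowing why proposed in \cite{XWS}. Their second notion iterates ``everyone knows why'', so that a different formula is explained at each level, and we have not treated it. Theorem~\ref{thm:dyn} does not cover factive or introspective models, which are not closed under updates. We also leave open how to axiomatize announcements without $\Y$. Finally, our lower bound uses elaborate programs, and the fragment with only the standard group operators may well be easier.

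\end{document}
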